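# Integrality gaps of the two-stage stochastic Steiner tree formulations on minor-closed graph classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minor-closed graph classes on which the cut- and flow-based formulations of the two-stage stochastic Steiner tree problem have bounded integrality gap. They are the classes that exclude some $K_{2,t}$ and some crossed ladder. Unless $\mathsf P=\mathsf{NP}$, they are also exactly the classes that admit a constant factor approximation. On outerplanar graphs the gap is exactly 2. The directed formulations for the rooted problem have bounded gap if and only if the size of minimal cuts is bounded.

## 1 Introduction

The *Steiner tree problem* (STP) asks for a cheapest edge set that connects given terminals in a graph. Its linear relaxations are good. The undirected cut relaxation is always within a factor 2 of the optimum [GW95], and the directed one is exact on series-parallel graphs [Goe94].

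An instance of the *two-stage stochastic Steiner tree problem* (SSTP) consists of a connected simple graph $G=(V,E)$, first-stage costs $c^0\ge0$, and scenarios $k\in\mathcal K=\{1,\dots,K\}$. Scenario $k$ has a probability $p^k$, its own costs $c^k\ge0$, and terminals $T^k$. We look for edge sets $E^0,\dots,E^K$ such that each $E^0\cup E^k$ connects $T^k$, minimizing $c^0(E^0)+\sum_k p^kc^k(E^k)$. In the *rooted* version (rSSTP) a vertex $r$ is a terminal in all scenarios, and $E^0$ has to form a tree containing $r$. This tree may consist of $r$ alone.

Zey [Zey16] arranged the formulations of both problems in a hierarchy of LP relaxations. A hierarchy does not say whether any of its members is close to the optimum. As the scenario costs are unrestricted, a guarantee has to come from the graph. We therefore ask: *on which graphs are these relaxations within a constant factor of the optimum, for all costs and any number of scenarios?*

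The answer involves the *crossed ladder* $X_t$. It has vertices $u_i,v_i$ for $0\le i\le t$, and all four edges between $\{u_{i-1},v_{i-1}\}$ and $\{u_i,v_i\}$ for $1\le i\le t$. A *bond* is an inclusion-minimal nonempty cut. We prove the following.

- If a minor-closed class excludes some $K_{2,t}$ and some $X_t$, then already the weakest SSTP formulation has bounded gap, and it can be rounded in polynomial time. On every other minor-closed class all these formulations have unbounded gap, and the problem is as hard as set cover (Theorem 1).
- On outerplanar graphs all these formulations have gap exactly 2, and there is a 2-approximation (Theorem 2).
- The directed formulations for the rSSTP have bounded gap on a minor-closed class if and only if its bonds have bounded size (Theorem 3). In particular, they fail on outerplanar graphs, even with one scenario.

Crossed ladders are planar, with maximum degree 4 and pathwidth at most 3. So none of these restrictions is enough for a bounded gap.

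*Organization.* Section 2 discusses related work, and Section 3 recalls the formulations. Section 4 treats the SSTP and Section 5 the rSSTP.

## 2 Related work

*Approximations.* The known constant factor algorithms restrict the costs, typically to multiples of the first-stage costs; see, e.g., [GRS07]. With arbitrary scenario costs, two terminals already give $\Omega(\log^{2-\varepsilon}n)$-hardness [RS06], and the general problem is as hard as label cover [GHK07]. Goerigk, Kasperski, and Zieliński [GKZ18, Theorem 13] reduce set cover to the two-stage shortest path problem on series-parallel graphs. Our lower bounds are reductions of the same kind and form the easy part of this paper. Our main contribution is the upper bounds. We know of no earlier constant factor guarantee for unrestricted scenario costs, even on outerplanar graphs.

*Related publications.* Semi-directed formulations were introduced by Bomze et al. [BCJ+10], compared by Zey [Zey16], and strengthened by Leitner et al. [LLLS18]. Bökler [Bök12] studies the SSTP on graphs of bounded treewidth.

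We use several existing ideas. Dividing the constraints between the two stages by a threshold is standard [SS06]. Our first stage on outerplanar graphs is the familiar random-level rounding for multicut in trees, where the factor 2 goes back to [GVY97]; the matching second stage is our addition. In the general case the final step is quasi-uniform sampling [Var10, CGKS12]. Counting ambiguous segments of a run is borrowed from automata theory [WS91, GLN25], and related bounds on traces of set systems in tree-like graphs appear in [PP20]. Crossed strips also occur in Ding's description of $K_{2,t}$-minor-free graphs [Din17], which we do not need.

## 3 ILP formulations

*Notations and definitions.* We write $\bar S=V\setminus S$ and $x(F)=\sum_{e\in F}x_e$. The cut of $S$ is $\delta(S)$, and $\delta^-(S)$ is the set of arcs entering $S$ in the bidirection of $G$. A cut *separates* $T$ if both of its sides meet $T$. It is a bond if and only if both sides are nonempty and connected.

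**Observation 1.** Every cut separating $T$ contains a bond separating $T$.

*Proof.* Let $\delta(S)$ be the cut. Take a component $U$ of $G[S]$ that meets $T$, and a component $W$ of $G-U$ that meets $T\setminus S$. Then $\delta(W)\subseteq\delta(U)\subseteq\delta(S)$, and $\delta(W)$ is a bond. ∎

We only state the LP relaxations; all variables lie in $[0,1]$. The flow formulations are equivalent to their cut counterparts [Zey16].

### 3.1 Undirected and semi-directed formulations

Formulation (uc) minimizes $c^0x^0+\sum_kp^kc^kx^k$ subject to
$$(x^0+x^k)(\delta(S))\ge1\qquad\text{for all $k$ and all cuts $\delta(S)$ separating }T^k.\tag{1}$$

The semi-directed formulations fix $r^k\in T^k$ and consider the sets $S\not\ni r^k$ that meet $T^k$. They have the same objective, with $x^k$ expressed by arc variables.

- (sdc1) requires $x^0(\delta(S))+z^k(\delta^-(S))\ge1$ and puts $x^k_{\{i,j\}}=z^k_{ij}+z^k_{ji}$.
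- (sdc2) requires $y^k(\delta^-(S))\ge1$ and puts $x^k_{\{i,j\}}=y^k_{ij}+y^k_{ji}-x^0_{\{i,j\}}$, which must be nonnegative.

To cover stronger models as well, we add the relaxation (conv). For every $k$ it requires $(x^0,x^k)$ to be a convex combination of incidence vectors of pairs $(F,F')$ of disjoint edge sets whose union connects $T^k$. This is the bound of scenario decomposition [CS99]. It cannot be improved by inequalities that are valid for the pairs of a single scenario.

**Observation 2.** For $\mathrm f\in\{\mathrm{sdc1},\mathrm{sdc2}\}$ we have $\mathrm{LP}_{\rm uc}\le\mathrm{LP}_{\rm f}\le\mathrm{LP}_{\rm conv}\le\mathrm{OPT}$.

*Proof.* The vectors $x^0$ and $\min\{1,x^k\}$ obtained from a semi-directed solution satisfy (1). Next, every pair $(F,F')$ can be oriented so that $r^k$ reaches all terminals. Let $y^k$ indicate all resulting arcs and $z^k$ those of $F'$, and take convex combinations. Finally, an optimum solution may be assumed to satisfy $E^0\cap E^k=\emptyset$. ∎

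### 3.2 Directed formulations

For the rSSTP, formulation (dc1) minimizes $c^0z^0+\sum_kp^kc^kz^k$ over arc variables subject to
$$z^0(\delta^-(S))\ge z^0(\delta^-(v))\qquad\text{for all } v\in S\subseteq V\setminus\{r\},\tag{2}$$
$$(z^0+z^k)(\delta^-(S))\ge1\qquad\text{for all $k$ and all $S\subseteq V\setminus\{r\}$ meeting }T^k.\tag{3}$$
After adding $z^0+z^k\le1$ and $z^0(\delta^-(v))\le1$, it is equivalent to the other directed formulations of [Zey16]. Our results hold with and without these constraints.

## 4 Strength of the formulations for the SSTP

The *gap* of a formulation on a graph class is the least $\gamma$ such that $\mathrm{OPT}\le\gamma\cdot\mathrm{LP}$ for all instances on graphs of the class.

**Theorem 1.** Let $\mathcal G$ be a minor-closed class.

(a) Suppose that $K_{2,t}\notin\mathcal G$ and $X_t\notin\mathcal G$ for some $t$. Then a polynomial-time algorithm finds a solution of cost at most $C(t)\cdot\mathrm{LP}_{\rm uc}$ for every instance on $\mathcal G$, where $C(t)$ depends only on $t$.

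(b) Otherwise $\mathcal G$ carries arbitrarily large instances with $\mathrm{OPT}/\mathrm{LP}_{\rm conv}=\Omega(|V|+\log K)$. Moreover, for every $\varepsilon>0$ it is NP-hard to approximate the SSTP on $\mathcal G$ within $(1-\varepsilon)\ln K$. Two terminals per scenario suffice for both statements.

**Theorem 2.** On outerplanar graphs, each of (uc), (sdc1), (sdc2), and (conv) has gap exactly 2. A solution of cost at most $2\,\mathrm{LP}_{\rm uc}$ can be computed in polynomial time.

Section 4.1 gives the lower bounds, and Section 4.2 completes the proof of Theorem 2. Sections 4.3–4.5 prove Theorem 1(a).

### 4.1 Lower bounds

**Lemma 1.** Let $e_1,\dots,e_m$ be distinct edges of $G$, and let $I_1,\dots,I_K$ be nonempty subsets of $\{1,\dots,m\}$ with hitting number $\tau$ and fractional hitting number $\tau^*$. Suppose that for each $k$ there is a bond $B_k$ that contains $e_i$ exactly when $i\in I_k$. Then $G$ carries an instance with $K$ two-terminal scenarios, $\mathrm{OPT}=\tau$, and $\mathrm{LP}_{\rm conv}\le\tau^*$.

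*Proof.* Let $c^0$ be 1 on the edges $e_i$ and $m+1$ elsewhere. Scenario $k$ has probability $1/K$ and one terminal on each side of $B_k$. Its costs are $K(m+1)$ on $B_k$ and 0 elsewhere.

A solution of cost at most $m$ buys only edges $e_i$ in the first stage, and these have to meet every $B_k$. Conversely, such a first stage can be completed for free, because both sides of $B_k$ are connected. Hence $\mathrm{OPT}=\tau$.

Let $\xi\in[0,1]^m$ be a fractional hitting set and fix $k$. Place intervals of lengths $\xi_i$ on a circle of circumference 1, those with $i\in I_k$ consecutively, so that they cover the circle. Let $F$ consist of the edges $e_i$ whose interval contains a uniformly random point. Then $\Pr[e_i\in F]=\xi_i$, and $F$ always meets $B_k$. The pairs $(F,E\setminus(B_k\cup F))$ connect $T^k$ and have no second-stage cost. Their averages, for $k\in\mathcal K$, form a solution of (conv) of cost $\sum_i\xi_i$. ∎

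*Proof of Theorem 1(b).* The class contains all $K_{2,m}$ or all $X_m$. In both graphs every set $I\subseteq\{1,\dots,m\}$ is realized by a bond.

- In $K_{2,m}$, let $a$ be one of the two hubs, let $w_1,\dots,w_m$ be its neighbors, and put $e_i=aw_i$. Take the cut of $\{a\}\cup\{w_i: i\notin I\}$.
- In $X_m$, put $e_i=u_{i-1}u_i$. Color $u_i$ by the parity of $|I\cap\{1,\dots,i\}|$, and give $v_i$ the other color. Each color class induces a path, and $e_i$ is bichromatic exactly when $i\in I$.

So Lemma 1 applies to every hitting set instance, and the hardness follows from [DS14]. For even $m$, the family of all $m/2$-subsets has $\tau=m/2+1$, $\tau^*\le2$, and $K\le2^m$. This gives the gap. ∎

In a cycle with $m$ edges, any two edges form a bond. The family of all pairs has $\tau=m-1$ and $\tau^*=m/2$, which proves the lower bound in Theorem 2. Arbitrary families of pairs encode vertex cover. Thus, even on cycles, no polynomial-time algorithm achieves a constant ratio below 2 under the unique games conjecture [KR08]. The recent preprint [OAI26] obtains the required hardness of vertex cover from $\mathsf P\ne\mathsf{NP}$.

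### 4.2 Outerplanar graphs

*Proof of Theorem 2.* Let $x^0,\dots,x^K$ be optimal for (uc). Extend $G$ to a maximal outerplanar graph on at least three vertices, setting all variables of new edges to 0. These edges will never be selected.

Let $C$ be the outer cycle. The dual tree $\Theta$ has a node for each inner face and a leaf for each edge of $C$, and we identify its edges with those of $G$. The bonds of $G$ are exactly the leaf-to-leaf paths of $\Theta$.

Consider a scenario with at least two terminals. The terminals divide $C$ into paths and thereby partition the leaves of $\Theta$ into classes $A_1,A_2,\dots$. A bond separates $T^k$ if and only if its end leaves lie in different classes. By (1), different classes have distance at least 1 with respect to the lengths $x^0+x^k$. By Observation 1, it suffices that $E^0\cup E^k$ disconnects different classes in $\Theta$.

*First stage.* Root $\Theta$ anywhere, and let $d(v)$ be the $x^0$-distance of $v$ from the root. Draw $\theta$ uniformly from $[0,\frac12)$, and define $\sigma(v)\in[0,\frac12)$ by $\sigma(v)\equiv\theta-d(v)\pmod{\frac12}$. Each $\sigma(v)$ is uniformly distributed. An edge $e$ from a parent $v$ to a child $u$ is put into $E^0$ if $x^0_e>\sigma(v)$. Hence $\Pr[e\in E^0]\le2x^0_e$. If $e\notin E^0$, then $\sigma(u)=\sigma(v)-x^0_e$.

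*Scenario $k$.* Let $\ell_j(v)$ be the $(x^0+x^k)$-distance from $v$ to $A_j$. Say that $v$ is *bound to $j$* if $\ell_j(v)\le\sigma(v)$. At most one $j$ has $\ell_j(v)<\frac12$, so $v$ is bound to at most one class. Every leaf is bound to its own class.

Put an edge $e\notin E^0$ from $v$ to $u$ into $E^k$ if $u$ is bound to some $j$ to which $v$ is not bound. If a component of $\Theta-(E^0\cup E^k)$ contains a leaf of $A_j$, then its top node is bound to $j$. So no component meets two classes, and the solution is feasible.

If $e\in E^k$, then $j$ is the unique index with $\ell_j(u)<\frac12$, which does not depend on $\theta$, and
$$\ell_j(u)+x^0_e\;\le\;\sigma(v)\;<\;\ell_j(v)\;\le\;\ell_j(u)+x^0_e+x^k_e .$$
Thus $\sigma(v)$ lies in a fixed half-open interval of length $x^k_e$, and $\Pr[e\in E^k]\le2x^k_e$.

The expected cost is at most $2\,\mathrm{LP}_{\rm uc}$. The solution changes at only polynomially many values of $\theta$, so all outcomes can be tried. Observation 2 and the cycles of Section 4.1 give the statement for all four formulations. ∎

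### 4.3 Pairs of bonds

In general there is no dual tree to round on. To construct a substitute, we first show that two bonds differ in only a few places. From now on let $t\ge3$, let $G$ have no $K_{2,t}$ minor and no $X_t$ minor, and put $N=44t^6$.

**Lemma 2.** Let $\Gamma$ be a tree with fewer than $t$ leaves. Consider a list of at least $t^3+4t^2m$ paths in $\Gamma$, each with at least one edge, such that every edge lies on fewer than $t$ of them. Then some path of $\Gamma$ contains $m$ of them that are pairwise vertex-disjoint.

*Proof.* Fewer than $t$ vertices have degree at least 3, and each of them lies on fewer than $t^2$ listed paths. Deleting these vertices destroys at most $t^3$ listed paths and leaves at most $2t$ components, all of which are paths. One component therefore contains at least $2tm$ listed paths. Each of its vertices lies on fewer than $2t$ of them. So repeatedly choosing the path that ends first gives $m$ disjoint ones. ∎

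**Lemma 3.** If $\delta(S)$ and $\delta(R)$ are bonds, then $G[S\triangle R]$ has fewer than $N$ components.

*Proof.* Call $S,\bar S,R,\bar R$ the *sides*, and $S\cap R$, $S\cap\bar R$, $\bar S\cap R$, $\bar S\cap\bar R$ the *corners*. If the lemma fails, some corner has at least $22t^6$ components. By symmetry let it be $S\cap R$.

Contract every component of every corner to a vertex. Now the corners are independent sets, and the sides are still connected. Hence each vertex of $S\cap R$ has a neighbor in $S\cap\bar R$ and one in $\bar S\cap R$. If $\bar S\cap\bar R$ were empty, then $\bar R$, $\bar S$, and $t$ vertices of $S\cap R$ would form a $K_{2,t}$ minor. So all corners are nonempty, and every vertex has a neighbor in both corners that share a side with its own corner.

In particular, every vertex of a side has a neighbor in the complementary side. Therefore each spanning tree of a side has fewer than $t$ leaves. Otherwise its leaves, its inner vertices, and the complementary side would form a $K_{2,t}$ minor. Fix spanning trees $\Gamma_S$, $\Gamma_{\bar S}$, and $\Gamma_R$.

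At least $21t^6$ vertices $p\in S\cap R$ are not leaves of $\Gamma_R$. For each of them make the following choices.

- Choose two neighbors $q,q''\in\bar S\cap R$ of $p$, and let $Q_p$ be the path between them in $\Gamma_{\bar S}$.
- Choose an inner vertex $q'\in\bar S\cap\bar R$ of $Q_p$. It exists because $\bar S\cap R$ is independent.
- Choose a neighbor $p'\in S\cap\bar R$ of $q'$, and let $P_p$ be the path from $p$ to $p'$ in $\Gamma_S$.

If an edge $f$ lay on $t$ of the paths $Q_p$, the two components of $\Gamma_{\bar S}-f$ and the $t$ vertices $p$ would form a $K_{2,t}$ minor. By Lemma 2, some path $Q\subseteq\Gamma_{\bar S}$ thus contains $5t^4$ disjoint paths $Q_p$. Keep only the corresponding vertices $p$.

If an edge $f$ lay on $t$ of the remaining paths $P_p$, the two components of $\Gamma_S-f$ and the $t$ disjoint paths $Q_p$ would form a $K_{2,t}$ minor. By Lemma 2, some path $P\subseteq\Gamma_S$ thus contains $t^2$ disjoint paths $P_p$. By the Erdős–Szekeres theorem we can select $t$ of them and orient $P$ and $Q$ so that the corresponding subpaths $P_1,\dots,P_t$ and $Q_1,\dots,Q_t$ both appear in this order.

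In the $i$th pair of subpaths, $q'$ lies strictly between $q$ and $q''$. So the edge $p'q'$ crosses one of $pq$ and $pq''$. That is, there are $a_i<a_i'$ on $P_i$ and $b_i<b_i'$ on $Q_i$ such that $a_ib_i'$ and $a_i'b_i$ are edges. For each $i$, cut $P$ between $a_i$ and $a_i'$, and cut $Q$ between $b_i$ and $b_i'$. The resulting $2(t+1)$ subpaths are the branch sets of an $X_t$ minor, a contradiction. ∎

### 4.4 Splitting bonds into pieces

A family of edge sets is *$\varphi$-sparse* if, for all $Z\subseteq E$ and $s\ge1$, its members have at most $\varphi|Z|s$ distinct nonempty intersections with $Z$ of size at most $s$. We call these intersections *traces*. Sparse families can be rounded, but bonds need not be sparse: a cycle has quadratically many bonds of size two. The following lemma overcomes this.

**Lemma 4.** There are constants $h$ and $\varphi$, depending only on $t$, and a $\varphi$-sparse family $\mathcal P$ of edge sets, called *pieces*, such that every bond is a union of at most $h$ pieces. The family can be computed in polynomial time.

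*Proof.* We may assume $|E|\ge2$. A graph without a $K_{2,t}$ minor has treewidth at most $2t-2$ [BLTT97]. From a tree decomposition, found by [Bod96], we obtain a rooted binary tree $\mathcal T$ whose leaves are the edges of $G$ and which has the following property. For a node $v$, let $E_v$ be the set of edges below $v$, let $V_v$ be the set of their ends, and let $\partial v$ consist of the vertices incident with both $E_v$ and $E\setminus E_v$. Then $|\partial v|<2t$.

*Step 1: states.* A *bond coloring* is a map $\chi:V\to\{0,1\}$ whose two color classes are nonempty and connected. Consider the subgraph of $(V_v,E_v)$ formed by all its vertices and its monochromatic edges. The *state* of $\chi$ at $v$ records

- the node $v$ and the colors on $\partial v$,
- the partition of $\partial v$ given by the components of this subgraph, and
- for each color, the number of components of that color that miss $\partial v$, which is 0 or 1.

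We only consider states that occur for some bond coloring. There are at most $w=4(4t)^{2t}$ of them at each node. Since $(V_v,E_v)$ meets the rest of $G$ only in $\partial v$, the usual gluing properties hold.

(G1) The state at $v$ is determined by the colors on $V_v$. It is also determined by the states at the two children of $v$.

(G2) Let $\chi$ and $\psi$ have the same state at $v$. Replacing $\chi$ by $\psi$ on $V_v$ gives a bond coloring. It has the states of $\psi$ at $v$ and below, and the states of $\chi$ at all other nodes.

Lemma 3 will be used in the following form.

(G3) Let $\chi,\psi$ be bond colorings and $Y_1,\dots,Y_j$ disjoint edge sets. Suppose that, for each $i$, the colorings differ at some vertex incident with $Y_i$, but agree at all vertices incident with both $Y_i$ and $E\setminus Y_i$. Then $j<N$.

Indeed, consider the subgraph induced by the vertices at which the colorings differ. For each $i$, it has a component whose vertices are incident only with edges of $Y_i$.

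A state $\gamma$ at $v$ is *rigid* if all bond colorings with this state agree on $V_v$. In that case $B(\gamma)$ denotes their set of bichromatic edges in $E_v$. All other states are *flexible*.

For a fixed bond coloring we apply these terms to the nodes as well. By (G2), the descendants of a rigid node are rigid. The root is flexible, as the colors can be swapped. A leaf $v$ is rigid, because its edge has an end in $\partial v$ and the state determines the color of the other end.

*Step 2: a digraph of states.* Define an acyclic digraph $D$ on the states. Suppose that some bond coloring has state $\alpha$ at a node, state $\beta$ at one child, and a rigid state $\gamma$ at the other child. Then $D$ has an arc from $\alpha$ to $\beta$ that *carries* $\gamma$. Arcs carrying different states are distinct.

For a directed path $\pi$, let $B(\pi)$ be the union of the sets $B(\gamma)$ over the states carried by its arcs. Applying (G2) along $\pi$ from top to bottom shows that some bond coloring has all the states that $\pi$ visits or carries.

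Let $\rho(\alpha)$ be the largest $j$ for which there are states $\alpha_0,\dots,\alpha_j=\alpha$ with two distinct directed paths from $\alpha_{i-1}$ to $\alpha_i$, for every $i$. The function $\rho$ does not decrease along arcs. We claim that $\rho<N$.

Let $\alpha_i$ be a state at node $v_i$, and put $Y_i=E_{v_{i-1}}\setminus E_{v_i}$. Realize the concatenation of the first paths by $\chi$, and that of the second paths by $\psi$. The two colorings agree on every $\partial v_i$. If they agreed at all vertices incident with $Y_i$, the two paths into $\alpha_i$ would carry the same states, and by (G1) they would coincide. So (G3) gives $j<N$.

*Step 3: preferred arcs.* Let $D'$ consist of the arcs of $D$ whose ends have the same value of $\rho$. By the definition of $\rho$, there is at most one directed path in $D'$ between any two states.

For each state with an entering arc in $D'$, choose a longest path of $D'$ ending there and call its last arc *preferred*. By induction, following preferred arcs backwards from any state traces a longest path of $D'$ ending in that state.

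We claim that a path $\pi=(\alpha_0,\alpha_1,\dots)$ in $D'$ has at most $w$ arcs that are not preferred. Let such an arc enter $\alpha_i$. The preferred path into $\alpha_i$ has length at least $i$, so it visits a state $\omega_i$ at the node of $\alpha_0$. Suppose that $\omega_i=\omega_j$ for two such indices $i<j$. Then $D'$ has two paths from $\omega_i$ to $\alpha_j$: the preferred one, and the preferred path to $\alpha_i$ continued along $\pi$. Their last arcs differ, a contradiction. So the states $\omega_i$ are distinct, which proves the claim.

Now define the pieces as the sets $B(\gamma)$ for rigid states $\gamma$ and the sets $B(\pi)$ for paths $\pi$ of preferred arcs.

A path $\pi$ in $D$ has at most $N-1$ arcs outside $D'$. By the claim, it has fewer than $2Nw$ arcs that are not preferred. Hence $B(\pi)$ is a union of at most $4Nw$ pieces.

*Step 4: every bond has few pieces.* Fix a bond coloring. Its flexible nodes form a subtree of $\mathcal T$ containing the root. Its bond is the union of the sets $B(\gamma)$ over the states at the rigid children of flexible nodes.

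Let $v_1,\dots,v_j$ be the flexible nodes with two rigid children. The sets $E_{v_i}$ are disjoint. By (G2), we can change the coloring inside every $V_{v_i}$ while keeping the states at all $v_i$. So $j<N$ by (G3). The children of these nodes contribute at most $2N$ pieces.

Exactly $j-1$ nodes have two flexible children. The nodes with exactly one flexible child therefore form fewer than $2N$ vertical paths. Each of these yields a path in $D$ that carries the states of their rigid children. By Step 3, the bond is a union of at most $2N+8N^2w\le h:=10N^2w$ pieces.

*Step 5: the pieces are sparse.* Fix $Z\ne\emptyset$ and $s\ge1$. Mark the leaves in $Z$, and mark every node both of whose children have an edge of $Z$ below them. There are $2|Z|-1$ marked nodes.

Let $\gamma$ be a rigid state at $u$ with $B(\gamma)\cap Z\neq\emptyset$. The lowest common ancestor $\hat u$ of $E_u\cap Z$ is marked. The state $\gamma$ determines a rigid state $\hat\gamma$ at $\hat u$, and $B(\hat\gamma)\cap Z=B(\gamma)\cap Z$. So rigid states contribute at most $2w|Z|$ nonempty traces.

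Now let $\pi$ be a preferred path with a nonempty trace. Consider its last arc whose carried state $\gamma$ satisfies $B(\gamma)\cap Z\ne\emptyset$. Let this arc start at node $v$, and let $\gamma$ be a state at the child $u$ of $v$. If no earlier arc contributes to the trace, the trace has already been counted.

Every earlier arc that contributes starts at a marked proper ancestor of $v$. Let $v^+$ be the lowest marked proper ancestor of $v$. Let $\beta$ be the state of $\pi$ at a child of $v^+$, and let $\pi'$ be the initial part of $\pi$ ending in $\beta$. Then
$$B(\pi)\cap Z=\bigl(B(\hat\gamma)\cup B(\pi')\bigr)\cap Z .$$
The node $v^+$ is the first or second marked proper ancestor of $\hat u$, and $\beta$ lies at its child towards $\hat u$. So there are at most $2w|Z|\cdot2w$ possible pairs $(\hat\gamma,\beta)$.

For a fixed pair, $\pi'$ is determined by its length, since each state has at most one entering preferred arc. The resulting traces thus form a chain, and at most $s$ of them are nonempty and of size at most $s$. Altogether there are at most $2w|Z|+4w^2|Z|s$ traces, so $\varphi=6w^2$ works.

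*Step 6: computation.* A bottom-up pass over $\mathcal T$ counts the colorings of $V_v$ with each candidate state. A top-down pass removes the candidates that do not extend to a bond coloring. This gives the states, their rigidity, and $D$. The values $\rho$ and the preferred arcs are found by dynamic programming in $D$. There are $O(w|E|^2)$ pieces. ∎

### 4.5 Rounding

We use the following special case of the theorem of Chan, Grant, Könemann, and Sharpe on set systems of low shallow cell complexity.

**Lemma 5 ([CGKS12]).** For every $\varphi$ there is a constant $\kappa$ with the following property. Given a $\varphi$-sparse family $\mathcal Q$, costs $c\ge0$, and a vector $\xi\ge0$ with $\xi(Q)\ge1$ for all $Q\in\mathcal Q$, one can compute in polynomial time a set of cost at most $\kappa\cdot c\xi$ that meets every member of $\mathcal Q$.

The next lemma holds in every graph.

**Lemma 6.** Let $x^0,\dots,x^K\ge0$ satisfy (1), and let $E^0$ meet every bond $B$ with $x^0(B)\ge\frac12$. Then one can compute in polynomial time sets $E^k$ such that $E^0\cup E^k$ connects $T^k$ and $c^k(E^k)\le4c^kx^k$.

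*Proof.* A bond $B$ separating $T^k$ either meets $E^0$ or has $x^k(B)>\frac12$. By Observation 1, the vector $\mathbf 1_{E^0}+2x^k$ is feasible for the undirected cut relaxation of the STP with terminals $T^k$. Give the edges of $E^0$ cost 0 and the others their cost $c^k$. The algorithm of [GW95] finds a Steiner tree of at most twice the value of this relaxation. ∎

*Proof of Theorem 1(a).* We may assume $t\ge3$. Solve (uc) and compute the pieces of Lemma 4. Let $\mathcal Q$ consist of the pieces $P$ with $x^0(P)\ge1/(2h)$. This subfamily is $\varphi$-sparse. Lemma 5 with $\xi=2hx^0$ gives a set $E^0$ that meets all its members and costs at most $2h\kappa\cdot c^0x^0$.

A bond $B$ with $x^0(B)\ge\frac12$ is a union of at most $h$ pieces. One of them belongs to $\mathcal Q$, so $E^0$ meets $B$. Lemma 6 completes the solution, and the theorem holds with $C(t)=\max\{2h\kappa,4\}$. ∎

This constant is more than exponential in $t$, whereas the examples of Section 4.1 only force linear growth. We do not know the true order of $C(t)$.

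## 5 Strength of the formulations for the rSSTP

The directed formulations behave quite differently. Constraints (2) allow a weak first-stage connection to the root to support many equally weak first-stage arcs. A scenario can then use these arcs in parallel.

**Theorem 3.** Let $\mathcal G$ be a minor-closed class, and let $b\ge1$ be the supremum of the sizes of bonds in its graphs. The gap of (dc1) on $\mathcal G$ is at least $\sqrt b-1$ and at most $4b^2$. The lower bound holds with one scenario and two terminals. In particular, the gap is finite if and only if $b$ is finite.

*Proof. Upper bound.* Take an optimum solution of (dc1), and put $x^k_{\{i,j\}}=z^k_{ij}+z^k_{ji}$ for $k=0,\dots,K$. These vectors satisfy (1). Let $F=\{e: x^0_e\ge1/(4b^2)\}$, and let $E^0$ be a spanning tree of the component $U$ of $(V,F)$ that contains $r$. Then $c^0(E^0)\le4b^2c^0x^0$.

Let $B$ be a bond with $x^0(B)\ge\frac12$. It contains an edge $e$ with $x^0_e\ge1/(2b)$, and one end $v$ of $e$ has $z^0(\delta^-(v))\ge1/(4b)$. If $v\ne r$, then by (2) every bond separating $v$ from $r$ has $x^0$-value at least $1/(4b)$, and so it meets $F$. In either case $v\in U$.

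As $e\in F$, both ends of $e$ lie in $U$, and the path between them in $E^0$ meets $B$. Lemma 6 now gives a solution of total cost at most $4b^2\,\mathrm{LP}_{\rm dc1}$.

*Lower bound.* Let a graph of $\mathcal G$ have a bond $\delta(S)$ with $b'\ge2$ edges, and put $m=\lceil\sqrt{b'}\rceil-1$. Since the graph is simple, one side, say $\bar S$, contains at least $m+1$ ends of these edges. Take a minimal tree in that side containing $m+1$ of the ends. Let $r$ be one of its leaves, which is such an end, and let $Q$ be the tree without $r$.

Contracting $S$ to a vertex $a$ and deleting what is not needed gives a graph in $\mathcal G$. It consists of the edge $ra$, the tree $Q$, and edges $av_1,\dots,av_m$ to distinct vertices of $Q$. There is one scenario, with terminals $r$ and $v_1$, and the costs are as follows.

| edges | first stage | second stage |
|---|---|---|
| $ra$ | 1 | 0 |
| $av_i$ | 0 | 1 |
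| edges of $Q$ | 1 | 0 |

Every solution uses some edge $av_i$. In the second stage this costs 1. In the first stage it forces $ra$ into the first-stage tree, which also costs 1. So $\mathrm{OPT}\ge1$.

For the relaxation, send $1/m$ units of flow along each of the $m$ paths from $r$ to $v_1$. Let $z^0$ be $1/m$ on $(r,a)$ and on all arcs $(a,v_i)$, and 0 elsewhere. Let $z^1$ be the flow minus $z^0$. Then (3) holds, because $z^0+z^1$ is a unit flow.

Every vertex has $z^0$-indegree 0 or $1/m$. In the latter case it is reached from $r$ by arcs of value $1/m$, so (2) holds. The additional constraints of Section 3.2 hold as well. The cost is $1/m$, so the gap is at least $m\ge\sqrt{b'}-1$. ∎

If $Q$ is the path $v_1,\dots,v_m$, the graph in this proof is outerplanar and $m=|V|-2$. So on outerplanar graphs the directed formulations for the rSSTP can be off by a factor $|V|-2$, while the undirected formulation for the SSTP is never off by more than 2.
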